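# Learning Equilibria of Sequentially Solvable $N$-Person Constrained Games Without Diagonal Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**—An adaptive strategy is constructed for finite $N$-person repeated games in which each player has his own constraints, which may depend on the actions of all. A player sees only his own actions and bounded random realizations of his own payoff and constraints. The dimensions of the game and the stage number are known. Diagonal concavity, Slater's condition, and uniqueness are not assumed. In an irreducible game (each player influences every other, perhaps indirectly), the mixed strategies and the Lagrange multipliers converge with probability one to an exact equilibrium whenever one exists. The mean square error at stage $n$ is then $O(n^{-1/2}\ln^4 n)$, with a game-dependent constant. Poznyak and Najim stated the order $1/3$ for diagonal concave games. For $N\ge3$, no strategy improves on the order $1/2$ over all these games. Convergence, and the same rate for time averages, extend to reducible games that are sequentially solvable. The strategy uses estimation and signalling through play, and is not claimed to be computationally efficient.

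**Index Terms**—Adaptive strategies, constrained games, generalized Nash equilibrium, learning automata, learning rate.

## I. INTRODUCTION

In a constrained game, the choices of the other participants determine both what a player earns and what he is allowed to do [2], [3]. Learning such a game from random outcomes was studied by Poznyak and Najim [1], who combined the Bush–Mosteller scheme with regularized Lagrange multipliers. Their main theorem [1, Th. 17] asserts convergence with probability one under diagonal concavity and Slater's condition. Their rate for the squared error [1, Th. 20] is $n^{-\nu}$ for every $\nu<1/3$.

The closest later results form three groups.

1) *Constrained games with special structure.* Payoff-based rates are known for strongly monotone games with shared linear constraints [4], [5]. Constraints that differ between players are left open in [5]. Approximate equilibria of potential games with shared playerwise concave constraints are found in [6], using exact gradients, a feasible starting point, and a constraint qualification.

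2) *Zero-sum games without constraints.* Following [7], the exploitability gap has been reduced to $n^{-1/4}$, up to logarithms, uniformly over the games [8], [9].

3) *General games without constraints.* Regret testing [10] can be made to converge with probability one in generic games [11].

### A. Motivation

None of these later results covers general games with individual, coupled constraints. The following example shows the difficulties.

*Example 1:* Two players have the actions $0$ and $1$, and player $k$ selects $1$ with probability $z^k$. Player 1 has no constraint. Player 2 has the payoff $z^2$ and one constraint.

a) Player 1 has the payoff $z^1$, and the constraint is $z^1+z^2\le1/2$. There is no equilibrium.

b) Player 1 always receives zero. The constraint is $z^1\le1/3$ in one game and $z^1\ge2/3$ in another. Both games have equilibria. Player 1 cannot tell them apart, so no rule learns both.

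c) Player 1 always receives zero, and the constraint is $(2z^1-1)z^2\le0$. Every point $(z^1,0)$ with $z^1>1/2$ is an equilibrium, but the limit $(1/2,0)$ is not.

All these games are diagonal concave and satisfy Slater's condition in the sense of [1]. Hence those hypotheses do not suffice when the constraints are coupled, and some solvability assumption is needed. Part c) shows that approaching the equilibrium set is not enough either.

This paper replaces both hypotheses by *sequential solvability* (Assumption A3). For irreducible games it only requires that an equilibrium exist. It also holds, for arbitrary payoffs, when each player's constraints are satisfiable and involve only his own action. Under A3 and the restrictions listed below, the results are as follows.

1) One rule converges to an exact equilibrium and its multipliers, with probability one and in mean square (Theorems 11 and 12).

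2) Its mean square error is $O(n^{-1/2}\ln^4n)$ in irreducible games, for every $N$. For time averages, irreducibility is not needed (Theorem 14).

3) For $N\ge3$, no rule improves the order $1/2$, even on irreducible diagonal concave games with Slater's condition and a unique equilibrium (Theorem 16).

### B. Discussion of Assumptions and Restrictions

1) As in [1], all players agree to follow the procedure. Here they also know their own indices and everyone's numbers of actions and constraints. They have no side channel and no common random signal.

2) The rule is not a Bush–Mosteller scheme. It stores estimates and solves semialgebraic problems, with no bound on the computing cost.

3) The constants depend on the game, unlike those in [7]–[9]. The constraints are met in the limit, not at every stage.

4) For the error at a single stage, the order proved with probability one, or for reducible games, is only $1/(N+1)$. Theorem 17 shows that both of these orders must tend to zero as $N$ grows.

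Several ideas are borrowed. Transmitting data through play appears in [12], [13]. Exploring at random times is used in [8], with a shared seed. Making eventually correct decisions about a mean goes back to [14], [15], and discontinuous values of linear programs are estimated in [16]. The main lower bound uses an inequality from [18].

### C. Structure of the Paper

Sections II and III describe the game and the problem. Section IV selects an equilibrium that can be estimated. The algorithm is given in Section V and analyzed in Section VI. Section VII contains the lower bounds.

## II. $N$-PERSON REPEATED CONSTRAINED GAME

### A. Player Model

There are $N\ge2$ players. Player $k$ has the actions $U^k=\{0,\dots,N_k-1\}$ and $M_k\ge0$ constraints. Put $U=\prod_kU^k$. At stage $n$ he draws an action $u_n^k$ from a distribution $p_n^k$ and observes
$$y_n^k=(\xi_n^k,\eta_n^{k,1},\dots,\eta_n^{k,M_k}),$$
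the realizations of his payoff and constraints. He also holds a vector of multipliers $\lambda_n^k\ge0$.

A *learning rule* gives $p_n^k$ and $\lambda_n^k$ as Borel functions of $(u_t^k,y_t^k)_{t<n}$ and of a private random number $\omega^k$. The $\omega^k$ are independent and uniform on $[0,1]$.

### B. Course of the Game

Let $\mathcal F_n$ be generated by all the $\omega^k$ and all actions and realizations up to stage $n$. Given $\mathcal F_{n-1}$, the actions $u_n^k$ are independent with laws $p_n^k$. The next two assumptions are those of [1], after subtracting the constraint levels and rescaling.

*Assumption A1:* There are unknown tables $g^k=(v^k,q^{k,1},\dots,q^{k,M_k})$ on $U$ such that $E\{y_n^k\mid\mathcal F_{n-1},u_n\}=g^k(u_n)$.

*Assumption A2:* All components of $y_n^k$ lie in $[-1,1]$.

For a profile $p=(p^1,\dots,p^N)$ and a table $h$, write $h(p)=\sum_uh(u)\prod_jp^j(u^j)$. Then $g^k(p)=(V^k(p),Q^k(p))$ consists of the expected payoff and the vector of expected constraints.

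## III. NASH EQUILIBRIUM AND PROBLEM SETTING

### A. Equilibria and Multipliers

*Definition 2:* A profile $\bar p$ is an *equilibrium* if each $\bar p^k$ maximizes $V^k(p^k,\bar p^{-k})$ over the distributions $p^k$ with $Q^k(p^k,\bar p^{-k})\le0$.

Each of these problems is a linear program. By duality, $\bar p$ is an equilibrium if and only if there are vectors $\bar\lambda^k\ge0$ such that, for all $k$ and $i\in U^k$,
$$Q^k(\bar p)\le0,\qquad V^k(i,\bar p^{-k})-(\bar\lambda^k)^TQ^k(i,\bar p^{-k})\le V^k(\bar p).\tag{1}$$
We call such a $(\bar p,\bar\lambda)$ an *equilibrium pair*.

In [1], *Slater's condition* means that some profile satisfies all constraints strictly. *Diagonal concavity* means that, for some weights $\alpha_k>0$ and all $p,p'$,
$$\sum_k\alpha_k\left[V^k(p'^k,p^{-k})-V^k(p)+V^k(p^k,p'^{-k})-V^k(p')\right]\le0.$$
It holds whenever each payoff is a function of the player's own strategy plus a function of the other strategies.

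### B. Influence and Solvability

*Definition 3:* Write $j\to k$ if $j\ne k$ and $g^k$ depends on $u^j$. Let $A(k)$ consist of $k$ and all players with a directed path to $k$. The strongly connected components of this graph are called *classes*. The game is *irreducible* if there is only one class.

For a class $\Gamma$ containing $k$, put $B(\Gamma)=A(k)\setminus\Gamma$. Nobody outside $B(\Gamma)$ influences its members, so they play a game of their own.

*Assumption A3 (Sequential Solvability):* For every class $\Gamma$ and every equilibrium of the game of $B(\Gamma)$, the game of $\Gamma$ with $B(\Gamma)$ frozen at that equilibrium has an equilibrium. If $B(\Gamma)$ is empty, this means that the game of $\Gamma$ has an equilibrium.

*Remark 4:* For an irreducible game, A3 is exactly the existence of an equilibrium. It also holds in each of the following cases:

1) each player's constraints are satisfiable and involve only his own action;
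2) each player has a strictly feasible reply to every $p^{-k}$.

Both properties pass to the frozen games, where existence follows from [2, Th. 1] and from [3], respectively. By Example 1 b), mere existence cannot replace A3 for reducible games.

### C. Problem Setting

We seek one learning rule such that, in every game satisfying A1–A3,
$$W_n:=\sum_{k=1}^N\left(\|p_n^k-\bar p^k\|^2+\|\lambda_n^k-\bar\lambda^k\|^2\right)$$
tends to zero for some equilibrium pair $(\bar p,\bar\lambda)$. Below, $C$ denotes nonrandom constants that may depend on the game and on the design parameters.

## IV. SELECTION AND ESTIMATION OF AN EQUILIBRIUM

A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is. We use four standard facts [17, Chs. 2, 4, 6, 7].

- **F1.** Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
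- **F2.** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **F3.** The domain of a semialgebraic map splits into finitely many semialgebraic cells on each of which the map is $C^1$, and hence locally Lipschitz.
- **F4.** A nonempty semialgebraic set $X$ satisfies $\dim(\operatorname{cl}X\setminus X)<\dim X$.

### A. A Consistent Selection

For a nonempty set $S$ of players, write $g^S=(g^j)_{j\in S}$.

*Lemma 5:* There are semialgebraic maps $f_S$, defined on all tuples $g^S$ of real tables on $U$, that assign a distribution and nonnegative multipliers to each member of $S$ and have the following property. Every game satisfying A3 has an equilibrium pair such that, for every $k$, $(\bar p^k,\bar\lambda^k)$ is the component of $f_{A(k)}(g^{A(k)})$ belonging to player $k$.

*Proof:* Conditions (1) are polynomial. By F1 and F2, for each set $\Gamma$ of players there is a semialgebraic map $\kappa_\Gamma$ that assigns an equilibrium pair to every game among $\Gamma$ that has one. On the other games, give it the default value: uniform distributions and zero multipliers.

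If some table in $g^S$ depends on a player outside $S$, give $f_S$ the default value. Otherwise $g^S$ is a game among $S$. Process its classes in an order that puts $B(\Gamma)$ before $\Gamma$. Assign to $\Gamma$ the value of $\kappa_\Gamma$ at its game, with $B(\Gamma)$ frozen at the strategies already assigned.

There are finitely many influence graphs. Each occurs on a semialgebraic set, on which $f_S$ is a composition of semialgebraic maps. Thus $f_S$ is semialgebraic.

By induction, the value assigned to $\Gamma$ is determined by the tables of $\Gamma\cup B(\Gamma)$ and does not otherwise depend on $S$. Hence $f_{A(k)}$ and $f_{\{1,\dots,N\}}$ give player $k$ the same pair. Under A3, another induction shows that every frozen game met in the construction has an equilibrium. Therefore (1) holds for all players. ■

From now on, $(\bar p,\bar\lambda)$ denotes this pair.

### B. Estimation of a Discontinuous Map

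The maps $f_S$ may be discontinuous, so estimated tables cannot simply be substituted into them. The next lemma takes the place of regularization.

*Lemma 6:* Let $f:\mathbb R^d\to\mathbb R^{d'}$ be semialgebraic. There are Borel maps $\hat f_r$, $r>0$, with values in the range of $f$, such that each $w$ admits constants $C_w,r_w>0$ with
$$\|\hat w-w\|_\infty\le r\le r_w\quad\Longrightarrow\quad\|\hat f_r(\hat w)-f(w)\|\le C_wr.$$

*Proof:* Put $Z_0=\mathbb R^d$. Let $Z_{i+1}$ consist of the points of $Z_i$ having no neighborhood $O$ such that $f$ is Lipschitz on $Z_i\cap O$. These sets are closed and, by F1, semialgebraic.

Split a nonempty $Z_i$ into cells $X_a$ as in F3. Near a point of $Z_i$ outside $\bigcup_a(\operatorname{cl}X_a\setminus X_a)$, the set $Z_i$ coincides with one cell. Hence $Z_{i+1}$ lies in this union, and F4 gives $\dim Z_{i+1}<\dim Z_i$. In particular, $Z_{d+1}$ is empty.

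Given $\hat w$, take the largest $i$ for which $Z_i$ contains a point $w'$ with $\|w'-\hat w\|_\infty\le r$. Choose such a point by F2 and put $\hat f_r(\hat w)=f(w')$.

Now let $w\in Z_i\setminus Z_{i+1}$. Choose $r_w$ so that the closed cube of radius $2r_w$ about $w$ misses $Z_{i+1}$ and $f$ is Lipschitz on its intersection with $Z_i$. If $\|\hat w-w\|_\infty\le r\le r_w$, the selected index is $i$ and $\|w'-w\|_\infty\le2r$. The bound follows. ■

## V. LEARNING ALGORITHM

### A. Probing With Small Perturbations

Fix a profile $x$ and $\varepsilon\in(0,1]$. Let $x^k[i]=(1-\varepsilon)x^k+\varepsilon\delta_i$, where $\delta_i$ is the unit mass at action $i$. For a table $h$ and $a\in U$, define
$$(T_xh)(a)=h(x^1[a^1],\dots,x^N[a^N]),\qquad(D_jh)(a)=h(a^j+1,a^{-j})-h(a),$$
with addition modulo $N_j$.

*Lemma 7:* The operator $T_x$ is invertible, and
$$\|T_x^{-1}h\|_\infty\le(2/\varepsilon)^N\|h\|_\infty,\qquad\|D_jT_xh\|_\infty\ge(\varepsilon/2)^N\|D_jh\|_\infty.$$

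*Proof:* Let $\pi_j$ average the $j$th coordinate with the weights $x^j$. Then $T_x$ is the product of the commuting operators $T_j=\varepsilon\,\mathrm{Id}+(1-\varepsilon)\pi_j$. Since $\pi_j^2=\pi_j$, we have $T_j^{-1}=\varepsilon^{-1}(\mathrm{Id}-(1-\varepsilon)\pi_j)$, whose norm is at most $2/\varepsilon$. This gives the first bound. Since $D_j\pi_j=0$, we have $D_jT_x=\varepsilon\left(\prod_{i\ne j}T_i\right)D_j$, which gives the second. ■

### B. Sessions

Time is divided into *epochs* $m=1,2,\dots$. The design parameters are amplitudes $\varepsilon_m\in(0,1]$ and integers $1\le J_m\le2^m$. Put
$$L_m=\lceil m^4\varepsilon_m^{-2N}\rceil,\qquad r_m=2m\,2^{-m/2}(2/\varepsilon_m)^N.\tag{2}$$
From $\omega^1$, player 1 generates numbers $s_2,s_3,\dots$, with $s_m$ uniform on $\{1,\dots,J_m\}$.

During epoch $m$, player $k$ holds fixed multipliers $\lambda_n^k=\mu_m^k$, an *appointment* $s_m^k\in\{1,\dots,J_m\}$, and a *base strategy* $x^k=x_m^k$ whose entries are multiples of $2^{-m}$. Initially $\mu_1^k=0$, $s_1^k=1$, and $x_1^k=\delta_0$. Probing uses $\varepsilon=\varepsilon_m$.

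The epoch consists of $J_m+1$ consecutive *sessions* with the same timetable. The last one is the *reserve session*. A player who does not attend a session plays $x^k$ throughout it.

A *run* is a string of consecutive stages with a label $a\in U$. During it, an attending player $k$ plays $x^k[a^k]$ and averages his realizations. A *sweep* consists of one run for each label, in a fixed order. A session has two phases.

*1) Measurement:* There is one sweep, with runs of length $2^m$. Each attending player $k$ rounds his averages to multiples of $2^{-m}$ and obtains a table $\hat y^k$.

His *record* is the bit $1$ followed by binary codes of $x^k$, of $\hat y^k$, and, if $k=1$, of $s_{m+1}$. Records are padded to a fixed length $\ell_m=O(m)$. His *file* has $N$ fields of $\ell_m$ bits. Initially field $k$ holds his record and all other bits are zero.

*2) Exchange:* The following round is performed $N-1$ times. For each sender $j=1,\dots,N$ and each of the $N\ell_m$ bit positions, there are two sweeps with runs of length $L_m$.

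- If $j$ attends and his file has a $1$ in this position, he plays $x^j[a^j+1]$ instead of $x^j[a^j]$ in the second sweep.
- Every other attending player compares his averages in the two sweeps. If, for some label and component, they differ by more than $2m/\sqrt{L_m}$, he writes $1$ in this position. Otherwise he leaves it unchanged.

The length of a session is therefore
$$|U|\left(2^m+2(N-1)N^2\ell_mL_m\right).\tag{3}$$

### C. The Adaptive Procedure

In epoch $m$, player $k$ proceeds as follows.

*Step 1:* Attend session $s_m^k$. If all $N$ fields of the resulting file begin with $1$, keep this file and go to Step 3.

*Step 2:* Otherwise attend the reserve session, starting afresh, and keep the file obtained there.

*Step 3:* Let $S$ be the set of fields of the kept file that begin with $1$, and decode them. An invalid record is replaced by a fixed valid one. Let $\tilde x$ consist of the decoded base strategies on $S$ and uniform distributions elsewhere. Put $\hat g^j=T_{\tilde x}^{-1}\hat y^j$ for $j\in S$, using the decoded tables.

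*Step 4:* Apply the estimator of Lemma 6 for $f_S$, with $r=r_m$, to $\hat g^S$, and take the component of player $k$. At the end of the epoch, update as follows.

- Round its distribution to a nearest one with entries that are multiples of $2^{-m-1}$. This is $x_{m+1}^k$.
- Truncate its multipliers to $[0,m]$. This is $\mu_{m+1}^k$.
- Read $s_{m+1}^k$ from field 1 if $1\in S$, and put $s_{m+1}^k=1$ otherwise.

The random appointment makes probing unlikely at any given stage. The reserve session restores agreement after an error.

## VI. CONVERGENCE ANALYSIS

### A. Main Theorem on Convergence With Probability One

Let $H_m$ be the event that
$$\Big\|L^{-1}\sum_{n\in\text{run}}\big(y_n^k-g^k(p_n)\big)\Big\|_\infty\le m/\sqrt L\tag{4}$$
for every player and every run of epoch $m$, attended or not. Here $L$ is the length of the run.

*Lemma 8:* Under A1 and A2, $P(H_m^c)\le Cm2^me^{-m^2/2}$.

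*Proof:* The runs occupy nonrandom stages. Each component of the summand in (4) is a martingale difference lying in a predictable interval of length $2$. By the Azuma–Hoeffding inequality, one component violates (4) with probability at most $2e^{-m^2/2}$. There are $O(m2^m)$ runs in the epoch. ■

*Lemma 9:* For all $m$ beyond a nonrandom index, the following hold on $H_m$ for every session of epoch $m$ and every attending player $k$.

1) If field $j$ of his file contains a $1$, then $j$ attends, $j\in A(k)$, and the record of $j$ has a $1$ in that position.
2) If all of $A(k)$ attend, his final file contains the exact records of $A(k)$ and zeros elsewhere.

*Proof:* Consider a pair of sweeps with sender $j\ne k$. The expected realizations of $k$ in corresponding runs are equal unless $j$ attends, his bit is $1$, and $j\to k$. By (4), player $k$ can write a $1$ only in that case. Induction over the exchange proves 1).

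Conversely, suppose that those three conditions hold and all of $A(k)$ attend. Since $g^k$ ignores the other players, the expected realizations at label $a$ differ by $(D_jT_xg^k)(a)$. Let $\beta>0$ be the least value of $\|D_jg^k\|_\infty$ over all edges $j\to k$. By Lemma 7, some label gives a difference of at least $\beta(\varepsilon_m/2)^N$. For $m>2^{N+2}/\beta$,
$$\beta(\varepsilon_m/2)^N>4\varepsilon_m^N/m\ge4m/\sqrt{L_m}.$$
By (4), player $k$ writes $1$.

If all of $A(k)$ attend, this applies to every receiver $i\in A(k)$, because $A(i)\subseteq A(k)$. Each round thus carries every $1$ across every edge within $A(k)$. A shortest path has at most $N-1$ edges. Together with 1), this proves 2). ■

*Lemma 10:* Assume A1–A3 and $r_m\to0$. For all $m$ beyond a nonrandom index, the following hold on $H_m$, whatever the state at the start of the epoch.

1) For all $k$, $\|x_{m+1}^k-\bar p^k\|+\|\mu_{m+1}^k-\bar\lambda^k\|\le Cr_m$.
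2) If the game is irreducible, then $s_{m+1}^k=s_{m+1}$ for all $k$.
3) If the game is irreducible and all $s_m^k$ are equal, nobody attends the reserve session.

*Proof:* We first show that each player $k$ keeps a file from a session attended by all of $A(k)$.

Suppose that the appointments are not all equal. Then somebody is absent from each appointed session. By part 1) of Lemma 9, everybody fails the test in Step 1, so everybody attends the reserve session.

Suppose that the appointments are equal. By part 2) of Lemma 9, player $k$ passes the test exactly when $A(k)$ contains all players. This proves 3). If $k$ fails, so does each $j\in A(k)$, since $A(j)\subseteq A(k)$. Then all of $A(k)$ attend the reserve session.

In both cases, player $k$ obtains $S=A(k)$ with exact records. This proves 2).

For $j\in A(k)$, the table $g^j$ depends only on players in $A(k)$. Hence the expected realizations of $j$ in the measurement form the table $T_xg^j=T_{\tilde x}g^j$. By (4),
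$$\|\hat y^j-T_{\tilde x}g^j\|_\infty\le m2^{-m/2}+2^{-m}\le2m2^{-m/2}.$$
Lemma 7 gives $\|\hat g^j-g^j\|_\infty\le r_m$. By Lemmas 5 and 6, for large $m$ the estimate in Step 4 is within $Cr_m$ of $(\bar p^k,\bar\lambda^k)$. Rounding adds at most $C2^{-m}\le Cr_m$. Truncation does not increase the error once $m\ge\|\bar\lambda^k\|_\infty$. This proves 1). ■

*Theorem 11 (Convergence With Probability One):* Let A1–A3 hold, and let all players follow Steps 1–4 with $\varepsilon_m\to0$ and $r_m\to0$. Then, with probability one,
$$W_n\to0\qquad\text{and}\qquad n^{-1}\sum_{t\le n}y_t^k\to g^k(\bar p)\quad\text{for all }k.$$
In particular, the averaged payoffs tend to the equilibrium payoffs, and the averaged constraints hold in the limit.

*Proof:* Let $\chi_n=1$ if somebody attends the session containing stage $n$, and $\chi_n=0$ otherwise. In epoch $m$ we always have $\|p_n^k-x_m^k\|\le2\varepsilon_m\chi_n$ and $W_n\le Cm^2$. For large $m$ and every $n$ in epoch $m$, Lemma 10 therefore gives
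$$W_n\le C\left(r_{m-1}^2+\varepsilon_m^2\chi_n+m^2\,\mathbf 1\{H_{m-1}^c\}\right).\tag{5}$$
By Lemma 8 and the Borel–Cantelli lemma, only finitely many $H_m$ fail. Hence $W_n\to0$.

Since $g^k$ is Lipschitz on the set of profiles,
$$\Big\|\frac1n\sum_{t\le n}y_t^k-g^k(\bar p)\Big\|^2\le\frac Cn\sum_{t\le n}W_t+2\Big\|\frac1n\sum_{t\le n}\big(y_t^k-g^k(p_t)\big)\Big\|^2.\tag{6}$$
The last term has expectation $O(1/n)$. It is $O(n^{-1}\ln n)$ with probability one, by the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. The second assertion follows. ■

### B. Mean Square Convergence

*Theorem 12:* Under the conditions of Theorem 11, $E\{W_n\}\to0$.

*Proof:* Take expectations in (5) and use Lemma 8. ■

*Corollary 13:* Under A1 and A2, the procedure of Theorem 11 converges to an equilibrium of an irreducible game if and only if that game has an equilibrium.

*Proof:* Combine Theorem 11 with Remark 4. ■

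### C. Learning Rate

*Theorem 14:* Assume A1–A3. Both choices of parameters below satisfy the conditions of Theorem 11.

1) Let $\varepsilon_m=m^{-1/N}$ and $J_m=2^m$. If the game is irreducible, then
$$E\{W_n\}=O(n^{-1/2}\ln^4n).\tag{7}$$
Whether or not it is irreducible,
$$\frac1n\sum_{t\le n}W_t+\sum_k\Big\|\frac1n\sum_{t\le n}y_t^k-g^k(\bar p)\Big\|^2=O(n^{-1/2}\ln^4n)\tag{8}$$
with probability one and in expectation.

2) Let $\varepsilon_m=2^{-m/(2N+2)}$ and $J_m=1$. Then $W_n=O(n^{-1/(N+1)}\ln^2n)$ with probability one and in expectation.

In the statements with probability one, the constants may be random.

*Proof:* 1) Here $L_m=m^6$ and $r_m^2=4^{N+1}m^42^{-m}$. By (3), a session has length of order $2^m$. Hence epoch $m$ has length of order $4^m$, and its stages satisfy $n\asymp4^m$.

Let the game be irreducible and $m$ large. By Lemma 10, on $H_{m-1}\cap H_m$ only session $s_m$ is attended. A fixed stage belongs to that session with probability at most $2^{-m}$. Thus
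$$E\{\chi_n\}\le2^{-m}+P(H_{m-1}^c)+P(H_m^c).$$
Now (5) and Lemma 8 give $E\{W_n\}\le Cm^42^{-m}$, which is (7).

In any game, at most $N+1$ sessions of an epoch are attended. By (5), the sum of $W_t$ over epoch $m$ is at most
$$C\left(m^42^m+m^24^m\,\mathbf 1\{H_{m-1}^c\}\right).$$
The second terms have summable expectations, so their total is finite with probability one. Summing over the epochs and using (6) proves (8).

2) Here $\ell_mL_m=O(m^52^{mN/(N+1)})=o(2^m)$, so $n\asymp2^m$ in epoch $m$. Also $r_m=2^{N+1}m\varepsilon_m$. Both assertions follow from (5) and Lemma 8. ■

## VII. LIMITS ON THE LEARNING RATE

### A. A Family of Games

Let $N\ge3$ and $\theta\in(0,1)$. In the game $G_\theta$, all players have the actions $\{0,1\}$, and $z^k$ denotes the probability of action $1$. Only players 1 and 3 have a constraint. The tables are
$$\begin{aligned}
4v^1&=u^1,&4q^1&=u^1-u^2,\\
4v^2&=\textstyle\prod_{j\ge3}u^j,\\
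4v^3&=-u^3,&4q_\theta^3&=(u^1-\theta)(u^2-\theta),\\
4v^k&=\textstyle\prod_{j\ge3,\,j\ne k}u^j-u^k\quad(k\ge4).
\end{aligned}$$
All realizations are *signs*, that is, they take the values $\pm1$. They are independent given the past and the current actions.

The game is irreducible, since $2\to1\to3\to2$ and $3\to k\to2$ for $k\ge4$. It is diagonal concave by the criterion in Section III-A. Slater's condition holds at $z^1<\theta<z^2$.

The best reply of player 1 is $z^1=z^2$. The constraint of player 3 then reads $(z^1-\theta)^2\le0$. Thus the unique equilibrium $\bar p(\theta)$ has $z^1=z^2=\theta$ and $z^k=0$ for $k\ge3$. Put $d_n(\theta)=\|p_n-\bar p(\theta)\|^2$.

Let $\mathrm{KL}$ denote relative entropy, in natural units. For signs with means $a$ and $b$, the chi-square bound gives
$$\mathrm{KL}\le(a-b)^2/(1-b^2).\tag{9}$$
We also need the following result of Hadar, Liu, Polyanskiy, and Shayevitz.

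*Lemma 15 ([18, eq. (10), from Ths. 4 and 5]):* Let $(X_t,Y_t)_{t\le n}$ be independent pairs of fair signs with $E\{X_tY_t\}=\rho$. One party knows $X$ and another knows $Y$. They exchange messages by any interactive protocol with private randomness, producing a transcript $\Pi$. Then
$$\mathrm{KL}(P^\rho_{X\Pi}\,\|\,P^0_{X\Pi})\le\rho^2I(\Pi;X,Y),$$
where the mutual information is computed under correlation $\rho$.

### B. Optimality of the Order $1/2$

*Theorem 16:* For every learning rule and almost every $\theta$, in the game $G_\theta$,
$$R_n(\theta):=E\sum_{t\le n}d_t(\theta)>10^{-4}\sqrt n\quad\text{for infinitely many }n.$$
Consequently, $\limsup_n\sqrt n\,E\{d_n(\theta)\}>0$. Thus the order $1/2$ in (7) and (8) cannot be improved when $N\ge3$.

*Proof:* Each $R_n$ is a polynomial in $\theta$. Suppose that the assertion fails. Then for some $n_0$, the set of $\theta$ with $R_n(\theta)\le10^{-4}\sqrt n$ for all $n\ge n_0$ has positive measure. By Steinhaus' theorem, its difference set contains a neighborhood of zero. Fix a large $n\ge\max(n_0,4)$ and two of its points $\theta$ and $\theta'=\theta+\Delta$, with $\Delta=n^{-1/4}/10$. At both points, $R_n\le n\Delta^2/100$.

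*1) A test.* Let $\psi=1$ if $n^{-1}\sum_{t\le n}z_t^1>\theta+\Delta/2$, and $\psi=-1$ otherwise. By the Jensen and Markov inequalities, this test between $\theta$ and $\theta'$ errs with probability at most $4R_n/(n\Delta^2)\le0.04$ in each game.

Put
$$e_t=(z_t^1-\theta)^2+(z_t^2-\theta)^2+(z_t^3)^2,\qquad K=50n\Delta^2.$$
Since $e_t\le d_t(\theta)$ and $e_t\le2d_t(\theta')+4\Delta^2$, we have $E\sum_{t\le n}e_t\le K/10$ in both games.

Modify the rule as follows. Each of players 1, 2, 3 switches permanently to his strategy in $\bar p(\theta)$ as soon as his own contribution to $\sum_te_t$ would exceed $K$. In either game, this changes the first $n$ stages with probability at most $0.1$. For the modified rule, $\sum_{t\le n}e_t\le3K$ on every path, and
$$P_\theta\{\psi=1\}\le0.14,\qquad P_{\theta'}\{\psi=1\}\ge0.86.\tag{10}$$

*2) An intermediate law.* Put $h_t=u_t^1-z_t^1+u_t^2-z_t^2$. Let $P_*$ be the law of the first $n$ stages when the mean of the constraint realization $\eta_t^3$ is changed to $q_\theta^3(u_t)-\Delta h_t/4$. This mean differs from $q^3_{\theta'}(u_t)$ by
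$$\Delta(z_t^1+z_t^2-2\theta-\Delta)/4.$$
The chain rule, (9), and $|q^3_{\theta'}|\le1/4$ give
$$\mathrm{KL}(P_*\|P_{\theta'})\le\Delta^2(3K+n\Delta^2)/5<0.02.$$
By Pinsker's inequality,
$$|P_*\{\psi=1\}-P_{\theta'}\{\psi=1\}|\le0.1.\tag{11}$$

*3) A protocol.* In the setting of Lemma 15, let the first party simulate players 1 and 2, and the second party all the others. Only $\eta_t^3$ and $\xi_t^2$ cannot be generated locally. At stage $t$, the first party announces a fair coin.

- On heads, it draws $(u_t^1,u_t^2)$ from $p_t^1\times p_t^2$ and announces a sign with mean $2q_\theta^3(u_t)$. This sign serves as $\eta_t^3$.
- On tails, it draws $(u_t^1,u_t^2)$ with probabilities $p_t^1(u_t^1)p_t^2(u_t^2)(1-X_th_t/2)$ and announces a fair dummy sign. The second party takes $\eta_t^3=Y_t$.

The weights on tails are probabilities, because $|h_t|\le2$ and $h_t$ has mean zero under $p_t^1\times p_t^2$. The second party then draws its own actions, generates $\xi_t^2$, and announces it. After stage $n$, the first party announces $\psi$.

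The pair $(X_t,Y_t)$ is independent of the earlier stages. On tails, summing over $X_t$ shows that $(u_t^1,u_t^2,\eta_t^3)$ has the conditional law
$$p_t^1(u_t^1)\,p_t^2(u_t^2)\,(1-\rho\,\eta_t^3h_t/2)/2.$$
After averaging over the coin, the actions have their correct law and $\eta_t^3$ has mean $q_\theta^3(u_t)-\rho h_t/4$. Hence the simulated play has law $P_\theta$ for $\rho=0$ and $P_*$ for $\rho=\Delta$.

*4) Its information.* The quantity $I(\Pi;X,Y)$ is at most the expected relative entropy of the law of $\Pi$, given $(X,Y)$, with respect to independent fair signs. Apply the chain rule to this relative entropy. By convexity, each term can only increase if we also condition on the $\omega^k$ and on everything in the earlier stages.

Under this conditioning, the coin and the dummy sign are fair. The sign announced on heads has mean $(z_t^1-\theta)(z_t^2-\theta)/2$, and $\xi_t^2$ has mean $\frac14\prod_{j\ge3}z_t^j$. By (9), stage $t$ contributes at most $E\{e_t\}$. The final sign contributes at most $1$. Thus $I(\Pi;X,Y)\le3K+1$.

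Since $\Delta^2(3K+1)=0.015+\Delta^2\le0.02$, Lemma 15 and Pinsker's inequality give
$$|P_*\{\psi=1\}-P_\theta\{\psi=1\}|\le0.1.$$
Together with (11), this contradicts (10).

The statement on $E\{d_n(\theta)\}$ follows from $\sum_{t\le n}t^{-1/2}\le2\sqrt n$. ■

### C. Necessity of the Restrictions on the Rate

For large $N$, neither the expectation nor irreducibility can be removed from (7). Let $G^\circ_\theta$ be obtained from $G_\theta$ by deleting the products from $v^2$ and from $v^k$, $k\ge4$. Let $G^\circ$ be obtained by also replacing $q^3_\theta$ with $-1/4$. The game $G^\circ$ is reducible and satisfies A3.

*Theorem 17:* Consider any learning rule.

1) If $\nu>1/(N-2)$, then for all but countably many $\theta$, the event $\{d_n(\theta)=O(n^{-\nu})\}$ has probability zero in $G_\theta$.

2) Let $N\ge5$ and $\nu>2/(N-4)$. Suppose that the rule converges to $\bar p(\theta)$ with probability one in $G_\theta$ for two values of $\theta$. Then in $G^\circ$ the mean square distance from $p_n$ to the equilibrium set is not $O(n^{-\nu})$.

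*Proof:* 1) Suppose that the event has positive probability. Then, for some $K$, so does the event that $d_t(\theta)\le Kt^{-\nu}$ for all $t$. Cap each $z_t^k$, $k\ge3$, at $(Kt^{-\nu})^{1/2}$. The cap is inactive on that event, so $z_t^1\to\theta$ still has positive probability.

Let $P'$ be the law of the random numbers, actions, and realizations of players 1 and 2 under the capped rule. Let $P''$ be their law when every $\xi_t^2$ is replaced by a fair sign. The law $P''$ does not depend on $\theta$ or $K$. The chain rule, convexity, and (9) give
$$\mathrm{KL}(P'\|P'')\le\sum_t(Kt^{-\nu})^{N-2}<\infty.$$
Thus $P'\ll P''$, and $P''\{z_t^1\to\theta\}>0$. These events are disjoint for different $\theta$, so only countably many of them can have positive probability.

2) Suppose that the distance is $O(n^{-\nu})$. In $G^\circ$, the players $k\ge4$ evolve independently, and every equilibrium has $z^k=0$ for them. Hence $E\{z_t^k\}=O(t^{-\nu/2})$. In $G^\circ$ and $G_\theta^\circ$, player 3 influences nobody, so the other players have the same joint law in both games.

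The tables of $G^\circ_\theta$ and $G_\theta$ differ only when at least $N-4$ of the players $k\ge4$ select action $1$. In $G^\circ_\theta$, this happens at stage $t$ with probability $O(t^{-\nu(N-4)/2})$, which is summable. By the chain rule and (9), the law of play in $G_\theta^\circ$ has finite relative entropy with respect to that in $G_\theta$. It is therefore absolutely continuous with respect to it.

Consequently, $z_t^1\to\theta$ with probability one in $G^\circ_\theta$, and hence in $G^\circ$. This cannot hold for two values of $\theta$. ■

For $N\ge3$, the best order attainable with probability one over all games satisfying A1–A3 thus lies between $1/(N+1)$ and $1/(N-2)$. In particular, for $N\ge6$ no rule attains with probability one, in all the games $G_\theta$, the orders close to $1/3$ stated in [1, Th. 20].

## VIII. CONCLUSION

Sequential solvability replaces diagonal concavity and Slater's condition in the convergence theorem for repeated constrained games, provided that the players know the dimensions of the game and may signal through play. In irreducible games, the existence of an equilibrium is necessary and sufficient for learning one. The mean square order there is $1/2$, up to logarithms, and it is optimal for $N\ge3$. The exact order with probability one and the optimal order for two players are not determined here.

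## REFERENCES

[1] A. S. Poznyak and K. Najim, "Learning through reinforcement for $N$-person repeated constrained games," *IEEE Trans. Syst., Man, Cybern. B*, vol. 32, 2002.

[2] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave $N$-person games," *Econometrica*, vol. 33, pp. 520–534, 1965.

[3] G. Debreu, "A social equilibrium existence theorem," *Proc. Nat. Acad. Sci. USA*, vol. 38, pp. 886–893, 1952.

[4] T. Tatarenko and M. Kamgarpour, "Convergence rate of payoff-based generalized Nash equilibrium learning," arXiv:2411.08595, 2024.

[5] ———, "Convergence rate of generalized Nash equilibrium learning in strongly monotone games with linear constraints," arXiv:2507.12112, 2025.

[6] P. Jordan and M. Kamgarpour, "Nash equilibria in games with playerwise concave coupling constraints: Existence and computation," arXiv:2509.14032, 2025.

[7] Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng, "Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback," in *Proc. NeurIPS*, 2023.

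[8] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet, "The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback," in *Proc. ICML*, 2025.

[9] ———, "Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier," arXiv:2604.15242, 2026.

[10] D. P. Foster and H. P. Young, "Regret testing: Learning to play Nash equilibrium without knowing you have an opponent," *Theor. Econ.*, vol. 1, pp. 341–367, 2006.

[11] F. Germano and G. Lugosi, "Global Nash convergence of Foster and Young's regret testing," *Games Econ. Behav.*, vol. 60, pp. 135–154, 2007.

[12] S. Hart and Y. Mansour, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games Econ. Behav.*, vol. 69, pp. 107–126, 2010.

[13] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

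[14] T. M. Cover, "On determining the irrationality of the mean of a random variable," *Ann. Statist.*, vol. 1, pp. 862–871, 1973.

[15] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, pp. 106–117, 1994.

[16] A. Voronin, "The linear programming approach to partially identified models," arXiv:2503.14940, 2025.

[17] L. van den Dries, *Tame Topology and O-Minimal Structures*. Cambridge, U.K.: Cambridge Univ. Press, 1998.

[18] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019. Numbering follows arXiv:1901.09100.
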